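# Individual vaccination with unequal costs in a SIR model

Claude

*Autonomous unpublished manuscript*

### Existence of the Nash equilibrium and the limits of its uniqueness

**Abstract.** A model of voluntary vaccination gives a definite prediction of the coverage when its equilibrium is unique. Laguzet and Turinici proved existence and uniqueness in a Susceptible-Infected-Recovered (SIR) model with identical individuals, assuming either unlimited vaccination capacity, or constant capacity and no discounting. We allow three features together: discounting at a common rate, a finite time-dependent capacity offered at random to the susceptibles, and an arbitrary distribution of the ratio between vaccine cost and infection cost. We prove that an equilibrium always exists and we describe the strategy of every individual. The equilibrium is unique whenever at most two of the three features are present. When all three are present uniqueness can fail: we construct two equilibria with two cost levels and three short deliveries. It can also fail with two different discount rates, even for unlimited capacity. Uniqueness remains open when all three features are present and the capacity is constant.

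## 1 Introduction

When vaccination is voluntary, each person weighs the cost of the vaccine against a risk of infection that depends on what everybody else does. Fine and Clarkson (1986) and Bauch and Earn (2004) studied the resulting gap between private and public interest. For a decision taken only once, uniqueness of the equilibrium was proved by Bai (2016) under homogeneous mixing and by Ma (2024) for individuals with different costs. Bai, Chen and Xu (2024) find several equilibria under heterogeneous mixing.

During an outbreak people also choose *when* to vaccinate. Francis (1997, 2004) analyzed this choice through threshold rules. Laguzet and Turinici (2015) formulated it as a mean field game and obtained the unique equilibrium for identical individuals in two situations: no discounting with constant or unlimited capacity, and discounting with unlimited capacity. Their last remark leaves aside discounting with finite capacity. Laguzet, Turinici and Yahiaoui (2016) proved existence in that case; we know of no uniqueness result for it.

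Several related models have been studied since. Salvarani and Turinici (2018) prove existence for imperfect vaccines. Doncel, Gast and Gaujal (2022) obtain a unique equilibrium for identical players whose individual vaccination rate has a fixed bound. Liu and Dayanıklı (2026) add social distancing and finitely many groups, on a finite horizon without discounting, and give an existence result. In the last two works vaccination starts at the initial time, if it takes place at all.

The influenza A (H1N1) application of Laguzet and Turinici points to two features outside their equilibrium theorems. The capacity varied during the campaign, and the data suggested groups with very different perceptions of the vaccine. We include both features, together with discounting. Table 1 summarizes the outcome.

| Costs | Discounting | Capacity | Earlier results in this model | This paper |
|---|---|---|---|---|
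| equal | yes or no | unlimited | unique | unique |
| equal | no | finite | unique (constant capacity) | unique |
| equal | yes | finite | exists | unique |
| arbitrary | no | finite | | unique |
| arbitrary | yes or no | unlimited | | unique |
| arbitrary | yes | finite | | exists, not always unique |

*Table 1. The equilibrium for a common discount rate. In the last column a finite capacity may depend on time.*

### 1.1 The model

Fix $\beta,\gamma>0$ and $S_0,I_0>0$ with $S_0+I_0<1$. If $U(t)$ denotes the proportion vaccinated by time $t$, the epidemic follows
$$dS=-\beta SI\,dt-dU,\qquad dI=(\beta SI-\gamma I)\,dt,\qquad (S,I)(0^-)=(S_0,I_0).\tag{1}$$
We write $\lambda=\beta I$, $\lambda_0=\beta I_0$, $\Lambda(t)=\int_0^t\lambda$ and $L=\Lambda(\infty)$.

An individual pays $r_V$ if vaccinated and $r_I$ if infected. The ratio $r=r_V/r_I$ is the individual's *type*, and it affects preferences only. Among the initial susceptibles, types follow an arbitrary probability law $\mu$ on $(0,1)$. People with $r\ge1$ never vaccinate, and can be assigned any type above $1-e^{-\beta/\gamma}$.

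A *strategy* is a probability law $\nu$ on $[0,\infty]$ for the planned time of vaccination, where $\infty$ means never. We identify it with $n(t)=\nu((t,\infty])$. A *profile* is a measurable family $(n_r)$ of strategies, one for each type. It generates a solution of (1) through
$$m(t)=\int n_r(t)\,\mu(dr),\qquad S=S_0e^{-\Lambda}m,\qquad dU=-S_0e^{-\Lambda}\,dm,\tag{2}$$
with $m(0^-)=1$.

Everybody discounts at the rate $D\ge0$. In units of $r_I$, planning to vaccinate at time $t<\infty$, or never, costs
$$J_r(t)=\int_0^te^{-Ds-\Lambda(s)}\lambda(s)\,ds+re^{-Dt-\Lambda(t)},\qquad J_r(\infty)=\int_0^\infty e^{-Ds-\Lambda(s)}\lambda(s)\,ds.\tag{3}$$
The cost of $\nu$ is $J_r(\nu)=\int J_r\,d\nu$.

The capacity is either *unlimited*, written $u=\infty$, or *finite*. In the first case all strategies are admissible. In the second, $u:[0,\infty)\to[0,\infty)$ is measurable and locally bounded, and the society must satisfy
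$$dU=w\,dt,\qquad 0\le w\le u.\tag{4}$$
Let $T=\inf\{t:S(t)=0\}\in(0,\infty]$. A strategy is then *admissible* if $n(0)=1$, $n$ is locally absolutely continuous on $[0,T)$, and
$$-n'\le\frac uS\,n\qquad\text{a.e. on }[0,T).\tag{5}$$
This is the constraint of Laguzet and Turinici with $u(t)$ in place of $u_{max}$. It describes doses offered at rate $u(t)$ to randomly chosen susceptibles, who accept or refuse.

An *equilibrium* is a profile, satisfying (4) if the capacity is finite, such that for $\mu$-almost every $r$ the strategy $n_r$ is admissible and minimizes $J_r$ among admissible strategies. In this minimization the epidemic generated by the profile is held fixed. Profiles that agree $\mu$-almost everywhere are identified.

### 1.2 Questions regarding the equilibrium

We ask whether an equilibrium exists, what each type does in it, and whether there can be more than one. The discounted risk of a susceptible who never vaccinates, and its maximum, are
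$$R(t)=\int_t^\infty e^{-D(s-t)-\Lambda(s)+\Lambda(t)}\lambda(s)\,ds,\qquad \rho=\max_{t\ge0}R(t).\tag{6}$$
We also set
$$\kappa_r=\frac{rD}{1-r},\qquad \sigma_r=\inf\{t\ge0:\lambda(t)\ge\kappa_r\}.\tag{7}$$

**Theorem 1.** *Let $\mu$ be any probability law on $(0,1)$, let $D\ge0$, and let the capacity be finite or unlimited.*

*a/ An equilibrium exists.*

*b/ In any equilibrium, the types $r>\rho$ never vaccinate.*

- *If $u=\infty$, each type $r<\rho$ vaccinates at time $\sigma_r$, and the type $\rho$ mixes between $\sigma_\rho$ and never.*
- *If $u$ is finite, each type $r<\rho$ accepts the vaccine exactly during a window $[\tau_r,\theta_r)$ given by Theorem 3, and the type $\rho$ never vaccinates. The windows shrink as $r$ increases.*

*c/ The equilibrium is unique if at least one of the following holds: (i) $D=0$; (ii) $\mu$ is a Dirac mass; (iii) $u=\infty$.*

*d/ There are data with $D>0$, two types and a bounded time-dependent capacity that admit two distinct equilibria.*

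*e/ If two groups may have different discount rates, there are data with $u=\infty$ that admit two distinct equilibria.*

The existence and uniqueness statements of Laguzet and Turinici are special cases of a/ and c/(ii). Part a/ is Theorem 4, part b/ follows from Theorems 2 and 3, part c/ consists of Theorems 5–7, and parts d/ and e/ are Theorems 8 and 9.

We take the threshold $\kappa_r$ and the function $g_r$ of Appendix B from Laguzet and Turinici (2015). The existence proof follows the usual fixed point method, as in Mas-Colell (1984) and Salvarani and Turinici (2018). The change of variable from $t$ to $\Lambda$ goes back to Kermack and McKendrick (1927).

## 2 Illustration of the results: the undiscounted case

For $D=0$ the risk $R(t)=1-e^{-(L-\Lambda(t))}$ decreases, and nobody gains by waiting. With unlimited capacity, a fraction $z$ of the susceptibles vaccinates at time $0$. It is determined by
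$$\gamma L=\beta I_0+\beta S_0(1-z)\rho,\qquad \rho=1-e^{-L},\qquad \mu((0,\rho))\le z\le\mu((0,\rho]).\tag{8}$$

With finite capacity, the type $r$ accepts as long as $R(t)>r$. The types therefore leave the campaign one after another, the most reluctant first.

Expecting a larger epidemic keeps more people in the campaign, which should make the epidemic smaller. The difficulty in turning this into a uniqueness proof is that those who have left still receive offers, and their share depends on the whole past. Appendix D shows that the cumulative number of doses is nevertheless ordered.

## 3 Illustration of the results: the discounted case

### 3.1 Situations with one equilibrium

For $D>0$ and unlimited capacity, the type $r$ waits until the prevalence reaches $\kappa_r/\beta$. Vaccination proceeds in increasing order of $r$ while the epidemic grows, and stops at the type $\rho$.

For identical individuals and finite capacity, either nobody vaccinates or the campaign runs at full capacity on one window $[\tau,\theta)$, as long as susceptibles remain. By Theorem 3 its ends satisfy
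$$R(\theta)=r,\qquad \int_\tau^\theta e^{-Dt}S(t)\big(\lambda(t)-\kappa_r\big)\,dt\ge0,\quad\text{with equality if }\tau>0.\tag{9}$$
If $\sigma_r>0$ then $\tau<\sigma_r$, so scarcity makes people accept before their preferred time.

Early vaccination can delay the epidemic and raise the prevalence later, so two equilibria cannot simply be compared through their prevalences. In Appendix E we instead let an individual living in one equilibrium imitate the flow of doses of the other.

### 3.2 Situations with several equilibria

In the example of Theorem 8, a small group with a low cost ratio can use an early delivery. If it does, the epidemic is delayed and the majority refuses the second delivery. The third delivery is then crowded, which justifies having vaccinated early. If the small group waits, the majority accepts the second delivery and the third is less crowded, which justifies having waited.

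In the example of Theorem 9, a patient group cares about the final size of the epidemic and an impatient group about its peak. Vaccination of the first group gives a low, long epidemic. Later vaccination of the second gives a higher peak and a smaller final size. Each outcome gives a reason to vaccinate to exactly the group that produced it.

## 4 An application to the reading of uptake curves

Laguzet and Turinici estimate a cost ratio from the level of risk at which vaccination declines. In the present model this reasoning gives an exact formula. For $D=0$ and finite capacity, equation (21) below yields, for almost every $t<T$ with $u(t)>0$,
$$\mu\big((0,R(t))\big)=\frac{w(t)}{u(t)}\exp\left(\int_0^t\frac{u-w}{S}\,ds\right).\tag{10}$$
If $u>0$ almost everywhere and $T=\infty$, then the epidemic curve, the capacity and the uptake determine $\mu$ on $(0,\rho)$. The exponential factor corrects for the fact that people willing to vaccinate leave the susceptible class faster than the others.

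## 5 Discussion and conclusions

Any two of the three features (discounting, finite capacity, unequal costs) can be combined without losing uniqueness. The three together can produce several equilibria, although mixing is homogeneous and the vaccine is perfect.

Two limitations should be noted. First, the example of Theorem 8 uses a capacity that varies in time. For a constant finite capacity, $D>0$ and unequal costs, we prove existence and the window structure, but we do not know whether uniqueness holds. Second, under (5) a refused offer is not passed on to somebody else. Our results for unequal costs and finite capacity concern this rationing rule only.

## Appendix A. On the societal dynamics

Let $C(t)=\int_0^t\lambda S$ be the cumulative incidence. Integrating (1) gives $S+C+U=S_0$ and
$$\Lambda'+\gamma\Lambda=\lambda_0+\beta C.\tag{11}$$

**Lemma 1.** *The following hold for any profile.*

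*a/ We have $0<\lambda\le\beta$ and $L\le\beta/\gamma$. The function $\lambda$ increases strictly up to some time, possibly $0$, and then decreases strictly to $0$.*

*b/ As a function of $x=\Lambda(t)\in[0,L)$, $\lambda$ is concave, tends to $0$ as $x\to L$, and satisfies*
$$\frac{d\lambda}{dx}=\beta S_0e^{-x}m-\gamma,\qquad \frac{dt}{dx}=\frac1\lambda.\tag{12}$$

*c/ If $m_k\to m$ almost everywhere, then $\lambda_k\to\lambda$ locally uniformly, and $\Lambda_k\to\Lambda$ and $R_k\to R$ uniformly.*

*Proof.* The bounds follow from $0<I\le1$ and (11). Being integrable and Lipschitz, $\lambda$ tends to $0$. Moreover $\lambda'=(\beta S-\gamma)\lambda$, and $S$ decreases strictly as long as it is positive. This proves a/ and b/.

Concavity gives $\lambda\ge\lambda_0(1-x)/L$ with $1$ replaced by $L$, that is, $\lambda\ge\lambda_0(L-\Lambda)/L$. Hence
$$L-\Lambda(t)\le(\beta/\gamma)\,e^{-\gamma\lambda_0t/\beta}$$
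for every profile. In c/, Gronwall's lemma applied to $\Lambda'=\lambda$, $\lambda'=(\beta S_0e^{-\Lambda}m-\gamma)\lambda$ gives local uniform convergence. The tail bound then gives $\lambda_k\to\lambda$ in $L^1(0,\infty)$, which implies the rest. ∎

Since $0<R(t)\le1-e^{-(L-\Lambda(t))}$, the maximum $\rho$ exists and lies in $(0,1)$.

Now consider two solutions of (1) satisfying (4), with the same initial data and indexed by $1$ and $2$. Put
$$\eta(t)=\max_{[0,t]}(\Lambda_2-\Lambda_1)^+,\qquad \omega(t)=\max_{[0,t]}(U_1-U_2)^+,$$
and
$$\tilde S(t)=e^{-\Lambda_2(t)}\Big(S_0-\int_0^te^{\Lambda_2}\,dU_1\Big),\qquad \tilde C=S_0-U_1-\tilde S.\tag{13}$$
Then $\tilde S'=-\lambda_2\tilde S-w_1$ and $\tilde C'=\lambda_2\tilde S$. These functions describe a test population exposed to epidemic $2$ that receives the doses of epidemic $1$.

**Lemma 2.** *a/ There is a constant $c$ such that $\eta(t)\le c\int_0^t(\eta+\omega)$ for all $t$.*

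*b/ Let $t^*\in(0,\infty]$ and suppose that $U_1\le U_2$ on $[0,t^*\wedge T_2)$. Then $\Lambda_2\le\Lambda_1$ and $\tilde S\ge S_1$ on $[0,t^*)$. Moreover $\tilde S>S_1$ on every open subinterval of $(0,t^*\wedge T_1\wedge T_2)$ on which $U_1<U_2$.*

*Proof.* We have $\int_0^te^{\Lambda_1}dU_1=S_0-e^{\Lambda_1(t)}S_1(t)$, and $\Lambda_2\le\Lambda_1+\eta(t)$ on $[0,t]$. Therefore
$$\tilde S\ge e^{\eta+\Lambda_1-\Lambda_2}S_1-S_0(e^\eta-1).\tag{14}$$
In particular $\tilde C-C_1=S_1-\tilde S\le S_0(e^\eta-1)$. Next,
$$(C_2-\tilde C)'+\lambda_2(C_2-\tilde C)=\lambda_2(U_1-U_2),\tag{15}$$
so $C_2-\tilde C\le\omega$. Finally, by (11),
$$(\Lambda_2-\Lambda_1)'+\gamma(\Lambda_2-\Lambda_1)=\beta(C_2-C_1).\tag{16}$$
Since $\eta\le\beta/\gamma$, part a/ follows.

In b/, Gronwall's lemma gives $\eta=0$, and hence $C_2\le C_1$, on $[0,t^*\wedge T_2)$. After $T_2$ the function $C_2$ is constant, so $C_2\le C_1$ on all of $[0,t^*)$. Then (16) gives $\Lambda_2\le\Lambda_1$, and (14) gives $\tilde S\ge S_1$.

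On an open interval as in the statement, (15) gives $C_2<\tilde C\le C_1$. Then (16) gives $\Lambda_2<\Lambda_1$, and (14) gives $\tilde S>S_1$. ∎

## Appendix B. Individual optimal strategies

In this appendix the epidemic is fixed. For $t<\infty$ let $g_r(t)=J_r(t)-J_r(\infty)$. Then
$$g_r=e^{-Dt-\Lambda}(r-R),\qquad g_r'=(1-r)e^{-Dt-\Lambda}(\lambda-\kappa_r),\tag{17}$$
and an individual of type $r$ minimizes $\int_{[0,\infty)}g_r\,d\nu$.

For a strategy $\nu$ and a time $t$ with $n(t)>0$, put
$$G(t)=\frac1{n(t)}\int_{(t,\infty)}g_r\,d\nu,\qquad V(t)=R(t)+e^{Dt+\Lambda(t)}G(t).$$
Thus $V(t)$ is the remaining cost, valued at time $t$, of a person who is still susceptible. By (17), $V-r$ has the sign of $G-g_r$. Fubini's theorem gives
$$J_r(\nu)=\int_{[0,t]}e^{-Ds-\Lambda}\big(\lambda n\,ds+r\,d\nu\big)+e^{-Dt-\Lambda(t)}n(t)V(t).\tag{18}$$
The last term is omitted when $n(t)=0$, and when the integral is taken over $[0,\infty)$.

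**Lemma 3.** *If $r>\rho$ then $g_r>0$. If $r\le\rho$, then $\sigma_r<\infty$ and there is $\theta_r\in[\sigma_r,\infty)$ such that $g_r(\theta_r)=0$ and*
$$g_r'<0\text{ on }[0,\sigma_r),\qquad g_r'>0\text{ on }(\sigma_r,\theta_r],\qquad g_r>0\text{ on }(\theta_r,\infty).$$
*We have $\theta_r=\sigma_r$ exactly when $r=\rho$. Under (4), $\sigma_r<T$.*

*Proof.* By (17), $g_r$ takes a nonpositive value exactly when $r\le\rho$, and a negative value exactly when $r<\rho$. Let $r\le\rho$.

If $D=0$, then $\sigma_r=0$ and $g_r$ increases strictly to $re^{-L}>0$.

If $D>0$, then $g_r\to0$. By Lemma 1, the set $\{\lambda>\kappa_r\}$ is a bounded interval, after which $g_r$ decreases strictly to $0$ and is therefore positive. This interval is nonempty, since otherwise $g_r$ would be positive everywhere. Its left end is $\sigma_r$, and the stated shape follows.

Finally, if $\sigma_r>0$ then $\lambda$ increases just after $\sigma_r$, so $S(\sigma_r)>0$. ∎

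Thus $\theta_r$ is the last time at which $R=r$. The next result follows at once.

**Theorem 2 (Case $u=\infty$).** *The optimal strategy is $\delta_\infty$ if $r>\rho$, and $\delta_{\sigma_r}$ if $r<\rho$. If $r=\rho$, the optimal strategies are the mixtures of these two.*

Now suppose that (4) holds. Let $E(t)=\exp(-\int_0^tu/S)$ for $t<T$, and $E(t)=0$ for $t\ge T$. On $[0,T)$ we have $E\le\exp(-\int_0^tw/S)=m$, so $E$ is continuous. By (5), $n/E$ is nondecreasing on $[0,T)$ for every admissible $n$.

For $r<\rho$ define
$$Q_r(t)=\int_t^{\theta_r}Eg_r'\,ds,\qquad \tau_r=\min\{t\in[0,\theta_r]:Q_r(t)\ge0\},\qquad W_r=[\tau_r,\theta_r).\tag{19}$$
For $r\ge\rho$ let $W_r=\emptyset$.

**Theorem 3 (Case of finite $u$).** *a/ Each type has exactly one optimal admissible strategy, which is to accept during $W_r$. Explicitly, $n_r^*=1$ if $r\ge\rho$, and*
$$n_r^*(t)=\frac{E(t\wedge\theta_r)}{E(t\wedge\tau_r)}\qquad\text{if }r<\rho.$$

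*b/ For this strategy and $t<T$, we have $V(t)\ge r$ if $t\in W_r$, and $V(t)\le r$ otherwise.*

*c/ We have $W_r\subset\{g_r\le0\}$, and $W_{r'}\subset W_r$ whenever $r<r'$.*

*Proof.* If $r\ge\rho$, then $g_r>0$ except possibly at $\sigma_r<T$, where admissible strategies have no atom. Never vaccinating is thus the only optimum, and $V=R\le r$.

Let $r<\rho$ and drop the index $r$. By Lemma 3, $Q$ increases strictly on $[0,\sigma]$, is positive at $\sigma$, and is nonnegative on $[\sigma,\theta]$. Hence $\tau\le\sigma$ and $Q\ge0$ on $[\tau,\theta]$, with $Q(\tau)=0$ if $\tau>0$.

**Item a/.** Let $n$ be admissible and put $h=n(\sigma)/E(\sigma)\ge1$. Then $n\le hE$ before $\sigma$ and $n\ge hE$ after $\sigma$. Therefore $(n-hE)g'\ge0$ on $[\tau,\theta]$. Also $(n-1)g'\ge0$ on $[0,\tau]$. Since $g(\theta)=0$, we obtain
$$\int_{[0,\infty)}g\,d\nu\ \ge\ \int_{[0,\theta]}g\,d\nu\ =\ g(0)+\int_0^\theta ng'\ \ge\ g(\tau)+hQ(\tau)\ \ge\ g(\tau)+Q(\tau).\tag{20}$$

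The strategy $n^*$ is admissible and gives equality throughout, because for it either $Q(\tau)=0$ or $h=1$.

Conversely, equality forces $\nu((\theta,\infty))=0$, $n=1$ on $[0,\tau]$, and $n=hE$ on $[\tau,\theta)$. There is no atom at $\theta$: if $\theta<T$ then $n$ is continuous there, and otherwise $n(\theta^-)=0$. Hence $n=n^*$.

**Item b/.** For $t\in W$, integration by parts gives $G(t)-g(t)=Q(t)/E(t)\ge0$. For $t<\tau$ we have $G(t)=g(\tau)<g(t)$. For $t\ge\theta$ we have $G(t)=0\le g(t)$.

**Item c/.** Since $E$ is nonincreasing, $(E-E(\sigma))g'\le0$ on $[0,\theta]$. For $t\in W$ this gives $0\le Q(t)\le-E(\sigma)g(t)$, which is the first inclusion.

Let $r<r'<\rho$. Then $\kappa_r\le\kappa_{r'}$ and $\sigma_r\le\sigma_{r'}<\theta_{r'}\le\theta_r$, so $\lambda\ge\kappa_r$ on $[\theta_{r'},\theta_r]$. By (17), $Q_r/(1-r)\ge Q_{r'}/(1-r')$ on $[0,\theta_{r'}]$. Thus $\tau_r\le\tau_{r'}$. ∎

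## Appendix C. Existence of an equilibrium

We use the theorem of Fan (1952) and Glicksberg (1952). Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Then every correspondence from $\mathcal K$ to itself with closed graph and nonempty convex values has a fixed point. The two sets $\mathcal K$ below are metrizable, so we may argue with sequences.

**Theorem 4.** *An equilibrium exists for every $\mu$, every $D\ge0$ and every finite or unlimited capacity.*

*Proof.* **Case $u=\infty$.** Let $\mathcal A=[0,\infty]$ if $D>0$, and $\mathcal A=\{0,\infty\}$ if $D=0$. By Theorem 2, all optimal times lie in $\mathcal A$. Let $\mathcal K$ be the set of probability laws $\pi$ on $(0,1)\times\mathcal A$ with first marginal $\mu$. It is convex and weakly compact.

By disintegration, each $\pi$ is a profile. Its cost $(r,t)\mapsto J^\pi_r(t)$ is bounded and continuous on $(0,1)\times\mathcal A$. If $\pi_k\to\pi$, then $m_k\to m$ almost everywhere, so $J^{\pi_k}\to J^\pi$ uniformly by Lemma 1 and (17).

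Hence $\pi\mapsto\operatorname{argmin}_{\pi'\in\mathcal K}\int J^\pi d\pi'$ has closed graph and nonempty convex values. At a fixed point almost every type plays optimally, since otherwise the measurable best response given by Theorem 2 would lower the integral.

**Case of finite $u$.** Let $\mathcal K=\{p\in L^\infty(0,\infty):0\le p\le1\}$, with the weak-* topology. Given $p$, solve
$$C'=\lambda S,\qquad \lambda'=(\beta S-\gamma)\lambda,\qquad S=\Big(S_0-C-\int_0^tup\Big)^+,$$
with $C(0)=0$ and $\lambda(0)=\lambda_0$. This is (1) with $w=up$ before $T$ and $w=0$ afterwards.

With the best responses of Theorem 3, put
$$P(t)=\frac{\int\mathbf 1_{W_r}(t)\,n_r^*(t)\,\mu(dr)}{\int n_r^*(t)\,\mu(dr)},\qquad t<T.$$
The integrands are measurable because the windows are nested, and the denominator is at least $E(t)>0$. Let $\Gamma(p)$ be the set of elements of $\mathcal K$ that equal $P$ almost everywhere on $[0,T)$. It is nonempty and convex.

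To check that the graph is closed, let $p_k\to p$. Then $\int_0^tup_k\to\int_0^tup$ locally uniformly, so $(S_k,\lambda_k)\to(S,\lambda)$ locally uniformly by Gronwall's lemma. Consequently $\liminf T_k\ge T$, and $R_k\to R$ uniformly by Lemma 1. Also $E_k\to E$ on $[0,T)$, and then everywhere by monotonicity. We now follow the windows.

- Let $r\ge\rho$. Then $g_r>0$ except at one point at most, and $W_r^k\subset\{g_r^k\le0\}$. Hence $\mathbf 1_{W_r^k}\to0$ almost everywhere.
- Let $r<\rho$. Then $g_r$ changes sign strictly at $\theta_r$, and for large $k$ the set $\{g_r^k<0\}$ is an interval ending at $\theta_r^k$. Hence $\theta_r^k\to\theta_r$, and $Q_r^k\to Q_r$ on $[0,\theta_r)$. Since $Q_r$ is negative before $\tau_r$ and positive just after it, $\tau_r^k\to\tau_r$.

In both cases $\mathbf 1_{W_r^k}\to\mathbf 1_{W_r}$ almost everywhere. For $t<T$ we have $n_r^*(t)=\exp(-\int_0^t\mathbf 1_{W_r}u/S)$. Dominated convergence therefore gives $P_k\to P$ almost everywhere on $[0,T)$, so the graph is closed.

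At a fixed point, $m$ and $\int n_r^*\,d\mu$ both solve $y'=-(up/S)y$, $y(0)=1$, on $[0,T)$. They agree there, and if $T<\infty$ both vanish from $T$ on. The best responses thus generate the given epidemic and form an equilibrium. ∎

## Appendix D. Uniqueness of the equilibrium: the undiscounted case

Unlimited capacity is covered by Theorem 7 below.

**Theorem 5 (Case $D=0$, finite $u$).** *For every $\mu$ the equilibrium is unique.*

*Proof.* In an equilibrium, $W_r=\{t:\Lambda(t)<L-x_r\}$, where $x_r=-\ln(1-r)$. The function
$$f(t)=\mu\{r:t\in W_r\}=\mu((0,R(t)))$$
is nonincreasing. A type that accepts at time $t$ has accepted since time $0$, so for it $n_r(t)=E(t)$. Thus $m'=fE'$. With $q=E/m\in(0,1]$ we obtain, almost everywhere on $[0,T)$,
$$w=ufq,\qquad S_0E'=-e^\Lambda uq,\qquad S_0m'=-e^\Lambda ufq.\tag{21}$$

Consider two equilibria, labelled so that $L_1\le L_2$, and define $\eta,\omega$ as in Appendix A. We work on a compact interval $[0,\bar t]$ with $\bar t<T_1\wedge T_2$. The letter $c$ denotes constants that may depend on this interval.

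**Step 1: the accepting types.** If $s\le t$ and $s\in W_r^1\setminus W_r^2$, then
$$L_1-x_r-\eta(t)\le\Lambda_1(s)<L_1-x_r.$$
Since $\lambda_1$ is bounded away from zero on $[0,\bar t]$, these times $s$ form a set of measure at most $c\,\eta(t)$. Integration in $r$ gives
$$\int_0^t(f_1-f_2)^+\,ds\le c\,\eta(t).\tag{22}$$

**Step 2: their share among the susceptibles.** We claim that
$$f_1(t)\big(q_1(t)-q_2(t)\big)\le c\big(\eta(t)+\omega(t)\big)\qquad\text{whenever }U_1(t)\ge U_2(t).\tag{23}$$
We may assume $f_1(t)>0$. Put $b=q_1(t)$. Computing $E_i-bm_i$ from (21) and subtracting gives
$$S_0m_2(t)\big(q_1(t)-q_2(t)\big)=\int_0^t\Big[e^{\Lambda_2}(1-bf_2)uq_2-e^{\Lambda_1}(1-bf_1)uq_1\Big]ds.\tag{24}$$

On $[0,t]$ define
$$\psi(s)=f_1(t)\,e^{\Lambda_1(s)}\Big(\frac1{f_1(s)}-b\Big).$$
This function is nonnegative, nondecreasing and at most $e^{L_1}$. Multiply (24) by $f_1(t)$. The second term in the bracket becomes $\psi w_1$. The first becomes
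$$\psi w_2+f_1(t)\,uq_2\Big[(e^{\Lambda_2}-e^{\Lambda_1})(1-bf_2)+e^{\Lambda_1}\frac{f_1-f_2}{f_1}\Big].$$
Because $f_1(t)\le f_1(s)$, this is at most $\psi w_2+c\,\eta(t)+c\,(f_1-f_2)^+$. Moreover,
$$\int_0^t\psi\,d(U_2-U_1)=\psi(t)\big(U_2(t)-U_1(t)\big)+\int_0^t(U_1-U_2)\,d\psi\le e^{L_1}\omega(t).$$
Together with (22) and $m_2(t)\ge m_2(\bar t)>0$, this proves (23).

**Step 3: conclusion.** By (21),
$$w_1-w_2=uf_1(q_1-q_2)+u(f_1-f_2)q_2.$$
Integrate over the times at which $U_1>U_2$ and use (22) and (23). This gives
$$\omega(t)\le c\int_0^t(\eta+\omega)+c\,\eta(t).$$
Lemma 2a/ and Gronwall's lemma now give $\eta=\omega=0$ on $[0,T_1\wedge T_2)$.

Since $U_1$ is constant after $T_1$, we have $U_1\le U_2$ on $[0,T_2)$. Lemma 2b/ with $t^*=\infty$ gives $\Lambda_2\le\Lambda_1$ everywhere, so $L_1=L_2$. We may therefore exchange the labels, and obtain $\Lambda_1=\Lambda_2$. The two epidemics coincide, and by Theorem 3 so do the profiles. ∎

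## Appendix E. Uniqueness of the equilibrium with a discount factor

**Theorem 6 (Case $\mu=\delta_r$, $D>0$, finite $u$).** *The equilibrium is unique.*

*Proof.* Consider two equilibria, with windows $W_i$, costs $J^i$ and remaining costs $V_i$. We have $w_i=u\mathbf 1_{W_i}$ before $T_i$ and $w_i=0$ afterwards. By Theorem 3 it suffices to prove $U_1=U_2$.

Suppose not, and let $t_0$ be the largest time such that $U_1=U_2$ on $[0,t_0]$. The epidemics agree up to $t_0$, and $S(t_0)>0$, since otherwise no further dose would be given in either.

Each $\mathbf 1_{W_i}$ is constant on some interval $[t_0,t_0+\varepsilon)$. The two constants differ, by maximality of $t_0$. Label the equilibria so that $t_0\in W_2\setminus W_1$. Then $U_1<U_2$ just after $t_0$. Theorem 3b/ gives $V_1(t_0)\le r\le V_2(t_0)$, so (18) at time $t_0$ yields
$$J^1\le J^2.\tag{25}$$
We shall construct a strategy that is admissible in epidemic $2$ and costs less than $J^1$.

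**Step 1: the comparison interval.** Let $t^*$ be the first time in $(t_0,T_1\wedge T_2)$ that belongs to $W_1\setminus W_2$, with $t^*=\infty$ if there is none. This is well defined because the windows are closed on the left and open on the right. We have $w_1\le w_2$ almost everywhere on $[0,t^*\wedge T_2)$. If $t^*<\infty$, then $t^*$ lies in $W_1$ and after $W_2$, so
$$R_2(t^*)\le r\le V_1(t^*).\tag{26}$$

Define $\tilde S,\tilde C$ by (13), and put $\Delta=\tilde S-S_1=C_1-\tilde C$. By Lemma 2b/, $\Delta\ge0$ on $[0,t^*)$ and $\Delta>0$ just after $t_0$. Also
$$(\tilde S-S_2)'+\lambda_2(\tilde S-S_2)=w_2-w_1,$$
so $\tilde S\ge S_2$ on $[0,t^*\wedge T_2)$.

**Step 2: the imitating strategy.** Let
$$\tilde n(t)=1-\frac1{S_0}\int_0^{t\wedge t^*}e^{\Lambda_2}\,dU_1.$$
This function is nonincreasing. Before $t^*$ it equals $e^{\Lambda_2}\tilde S/S_0\ge0$, so it is a strategy. It is admissible in epidemic $2$, because it is constant after $t^*$ and
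$$-\frac{\tilde n'}{\tilde n}=\frac{w_1}{\tilde S}\le\frac u{S_2}\qquad\text{on }[0,t^*\wedge T_2).$$
Let $\tilde J$ be its cost in epidemic $2$. By optimality, $J^2\le\tilde J$.

**Step 3: its cost.** By (18),
$$S_0\tilde J=\int_0^{t^*}e^{-Dt}(d\tilde C+r\,dU_1)+e^{-Dt^*}\tilde S(t^*)R_2(t^*),$$
$$S_0J^1=\int_0^{t^*}e^{-Dt}(dC_1+r\,dU_1)+e^{-Dt^*}S_1(t^*)V_1(t^*).$$
Here and below, the terms evaluated at $t^*$ are absent if $t^*=\infty$. Using (26) and integrating by parts,
$$S_0(J^1-\tilde J)\ge\int_0^{t^*}e^{-Dt}d\Delta-re^{-Dt^*}\Delta(t^*)=(1-r)e^{-Dt^*}\Delta(t^*)+D\int_0^{t^*}e^{-Dt}\Delta\,dt>0.$$
Thus $J^2\le\tilde J<J^1$, which contradicts (25). ∎

**Theorem 7 (Case $u=\infty$).** *For every $\mu$ and every $D\ge0$ the equilibrium is unique.*

*Proof.* In an equilibrium let $z=1-m(\infty)$. By Theorem 2,
$$\mu((0,\rho))\le z\le\mu((0,\rho]).\tag{27}$$
We use the variable $x$ of (12). Put $\bar\lambda(x)=\max_{[0,x]}\lambda$ and $F(y)=\mu\{r:\kappa_r\le y\}$. Then
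$$m=1-\min\{z,F(\bar\lambda)\}.\tag{28}$$
Indeed, if $\bar\lambda<\kappa_\rho$, the types whose planned time has come are those with $\kappa_r\le\bar\lambda$, and their mass is at most $z$. If $\bar\lambda\ge\kappa_\rho$, every finite planned time has come, and $F(\bar\lambda)\ge z$.

**Step 1: the number $z$ determines the equilibrium.** Since $\lambda$ is concave in $x$, we have almost everywhere
$$\frac{d\bar\lambda}{dx}=\Big(\beta S_0e^{-x}\big(1-\min\{z,F(\bar\lambda)\}\big)-\gamma\Big)^+,\qquad \bar\lambda(0)=\lambda_0.\tag{29}$$
The right-hand side is nonincreasing in $\bar\lambda$. The squared difference of two solutions is therefore nonincreasing, so the solutions agree wherever both are defined.

By (28) and (12), $z$ then determines the epidemic. It determines the strategy of every type $r\ne\rho$ by Theorem 2. It also determines the mixing probability of the type $\rho$ if $\mu(\{\rho\})>0$.

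**Step 2: only one value of $z$ is possible.** Suppose that two equilibria have $z_1<z_2$. Let
$$r^*=\inf\{r:\mu((0,r])>z_1\}.$$
Then $\mu((0,r^*))\le z_1\le\mu((0,r^*])$, and (27) gives $\rho_1\le r^*\le\rho_2$.

Let $t^*$ be the time $\sigma_{r^*}$ of epidemic $2$, and let $x^*=\Lambda_2(t^*)$. By Lemma 3, $t^*$ is finite and
$$R_2(t^*)\ge r^*.\tag{30}$$

For $x<x^*$ we have $\bar\lambda_2<\kappa_{r^*}$, and hence $F(\bar\lambda_2)\le z_1$. So $\bar\lambda_2$ solves (29) with $z=z_1$ on $[0,x^*)$. By the argument of Step 1, the two epidemics coincide before $t^*$.

From $x^*$ on, (28) gives $m_1=1-z_1\ge m_2$. Moreover $m_2=1-z_2<m_1$ from the finite time $\sigma_{\rho_2}$ on. By (12), it follows that $\lambda_2(x)\le\lambda_1(x)$ on $[x^*,L_2)$ and that $L_2<L_1$. Now
$$R_i(t^*)=\int_{x^*}^{L_i}\exp\Big(-(x-x^*)-D\int_{x^*}^x\frac{dy}{\lambda_i(y)}\Big)dx.$$
Hence $R_2(t^*)<R_1(t^*)\le\rho_1\le r^*$, which contradicts (30). ∎

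## Appendix F. Examples with several equilibria

**Theorem 8 (Case $D>0$, finite $u$, two types).** *Let $\beta=20$, $S_0=1/2$, $\gamma=4$ and $D=1$. There exist $I_0>0$, a law $\mu$ with two atoms and a bounded piecewise constant capacity for which there are at least two equilibria.*

*Proof.* **Step 1: the data.** We shall choose $H$ large, and then $\varepsilon>0$ small. Let $(t_1,t_2,t_3)=(0,H,H+\ln2)$ and
$$u=\frac{S_0}\varepsilon\Big(\ln2\cdot\mathbf 1_{[t_1,t_1+\varepsilon)}+\frac15\mathbf 1_{[t_2,t_2+\varepsilon)}+\frac35\mathbf 1_{[t_3,t_3+\varepsilon)}\Big),\qquad \lambda_0=\varepsilon e^{-6H}.$$
Put $a=0.17$. Type A has mass $\alpha=\ln(1/a)/(5H)$ and type B has mass $1-\alpha$. Their cost ratios are $r=\kappa/(1+\kappa)$, with
$$\kappa_A=2.65\,\varepsilon e^{-H},\qquad \kappa_B=4.7\,\varepsilon.$$
We consider two profiles.

- **(P1)** Type A accepts at all three deliveries, and type B only at the third.
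- **(P2)** Both types refuse the first delivery and accept at the other two.

Since $\lambda(t)\le\varepsilon e^{6(t-H)}$, we have $\Lambda\to0$ locally uniformly as $\varepsilon\to0$. In both profiles $m\ge1-\alpha-\frac45e^{\Lambda(t_3+\varepsilon)}\ge\frac1{10}$ for $H$ large and $\varepsilon$ small. So $T=\infty$, and the strategies $n$ of both types are bounded away from zero, uniformly in $\varepsilon$.

**Step 2: a criterion for optimality.** For either type in either profile, define
$$Y(t)=\frac1\varepsilon\int_t^\infty\frac{n(s)}{n(t)}\,e^{-(s-H)-\Lambda(s)}\big(\lambda(s)-\kappa\big)\,ds.$$
Since $D>0$, any strategy $\hat n$ costs $r+\int_0^\infty\hat n\,g_r'$. If $\hat n$ is admissible, integration by parts gives
$$J_r(\hat n)-J_r(n)=\int_0^\infty\Big(\frac{\hat n}n-1\Big)ng_r'\,dt=(1-r)\,\varepsilon e^{-H}\int_0^\infty\Big(\frac{\hat n}n\Big)'\,nY\,dt.$$
By (5), $(\hat n/n)'$ is nonnegative where $n$ accepts, nonpositive where $n$ refuses, and zero outside the deliveries. It is therefore enough that $Y>0$ during the accepted deliveries and $Y<0$ during the refused ones.

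**Step 3: the limit $\varepsilon\to0$.** Fix $H$ large. During delivery $j$, use the time variable $(t-t_j)/\varepsilon$. In this variable the equations for $n_A,n_B$ depend on $\varepsilon$ only through $e^\Lambda$, which tends to $1$. Hence $n(t_j+\varepsilon)/n(t_j)$ has a limit $\xi_j>0$, equal to $1$ for a type that refuses. Likewise $\lambda/\varepsilon$ converges locally uniformly to a continuous, piecewise exponential function $\ell$.

After the third delivery $\beta S-\gamma\le1/2$ for small $\varepsilon$, so dominated convergence applies to $Y$. With $t_4=\infty$, put
$$X_j=\int_{t_j}^{t_{j+1}}e^{-(s-H)}\ell(s)\,ds,\qquad (N_1,N_2,N_3)=\big(e^H-1,\tfrac12,\tfrac12\big).$$
The limits $Y_j$ of $Y(t_j+\varepsilon)$ satisfy
$$Y_3=X_3-\frac\kappa\varepsilon N_3,\qquad Y_j=X_j-\frac\kappa\varepsilon N_j+\xi_{j+1}Y_{j+1}\quad(j=1,2).\tag{31}$$
During delivery $j$ we have, uniformly,
$$Y(t)=\frac{n(t_j+\varepsilon)}{n(t)}\,Y(t_j+\varepsilon)+O(\varepsilon).$$
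So if $Y_j\ne0$ and $\varepsilon$ is small, $Y$ has the sign of $Y_j$ throughout that delivery.

**Step 4: the limit $H\to\infty$.** Now $\alpha\to0$.

In (P1), type A has $\xi_1\to1/2$. The first delivery thus reduces $\beta S$ by $10\alpha(1-\xi_1)\sim\ln(1/a)/H$, so $\ell(H)\to a$. On the three intervals $(t_j,t_{j+1})$, the ratio $S/S_0$ tends to $1,1,\frac25$.

In (P2), $\ell(H)=1$, and $S/S_0$ takes the values $1,\frac45,\frac15$.

The growth rate of $e^{-s}\ell(s)$ is $10S/S_0-5$. We obtain the following limits, where $\xi_2,\xi_3$ refer to a type that accepts.

| | growth rates | $X_1$ | $X_2$ | $X_3$ | $\xi_2$ | $\xi_3$ |
|---|---|---|---|---|---|---|
| (P1) | $5,\ 5,\ -1$ | $a/5$ | $31a/5$ | $32a$ | $e^{-1/5}$ | $2/5$ |
| (P2) | $5,\ 3,\ -3$ | $1/5$ | $7/3$ | $8/3$ | $4/5$ | $1/4$ |

For type A we have $\kappa/\varepsilon\to0$ and $\kappa N_1/\varepsilon\to2.65$. Substitution in (31) gives these limits.

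| | $Y_1$ | $Y_2$ | $Y_3$ |
|---|---|---|---|
| (P1), type A | $0.034-2.65+3.23\,e^{-1/5}>0.02$ | $3.23$ | $5.44$ |
| (P1), type B | $-\infty$ | $-0.06$ | $3.09$ |
| (P2), type A | $-0.05$ | $3$ | $8/3$ |
| (P2), type B | $-\infty$ | $1/16$ | $19/60$ |

Every entry has the sign required in Step 2. Fix $H$ so large that these signs hold, and then take $\varepsilon$ small. Both profiles are equilibria, and they are distinct. ∎

In the last result each group evaluates (3) with its own discount rate. Theorem 2 applies to each group separately.

**Theorem 9 (Case $u=\infty$, two discount rates).** *Let $\beta=10$, $S_0=1/2$, $\gamma=1$ and $0<I_0<1/2$. Put*
$$x_A=\lambda_0+\tfrac{11}4,\qquad \kappa=\lambda_0+\tfrac54-\ln\tfrac43.$$
*Let group A have mass $2/5$, discount rate $0$ and cost ratio $1-e^{-x_A}$. Let group B have mass $3/5$, discount rate $D$ and cost ratio $r_B=\kappa/(\kappa+D)$. For all sufficiently large $D$ there are at least two equilibria.*

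*Proof.* The optimal strategy of group A is to vaccinate at time $0$ if $L>x_A$, and never if $L<x_A$. The threshold (7) of group B equals $\kappa$.

**First equilibrium.** Let A vaccinate at time $0$ and B never. By (12),
$$\lambda(x)=\lambda_0+3(1-e^{-x})-x.$$
At $x_A$ this concave expression exceeds $\frac14-3e^{-11/4}>0$. So $L>x_A$, and A plays optimally. The maximum of $\lambda$ is $\lambda_0+2-\ln3<\lambda_0+0.91$, while $\kappa>\lambda_0+0.96$. The threshold of B is never reached, so B plays optimally by Lemma 3.

**Second equilibrium.** Let A never vaccinate, and let B vaccinate at the time $\sigma$ at which $\Lambda=\ln\frac43$. Before that time $\lambda(x)=\lambda_0+5(1-e^{-x})-x$, which increases to $\kappa$. Afterwards
$$\lambda(x)=\lambda_0+\tfrac{11}4-2e^{-x}-x.$$
Hence $L<x_A$, and A plays optimally.

The right derivative of $\lambda(x)$ at $\ln\frac43$ is $1/2$, so $\lambda>\kappa$ just after $\sigma$. The epidemic does not depend on $D$, and $\lambda$ is bounded. For large $D$ we therefore have
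$$g_{r_B}(\sigma)=-(1-r_B)\int_\sigma^\infty e^{-Dt-\Lambda(t)}\big(\lambda(t)-\kappa\big)\,dt<0.$$
By Theorem 2, vaccinating at $\sigma$ is optimal for B. ∎

## References

Bai F (2016) Uniqueness of Nash equilibrium in vaccination games. *J. Biol. Dyn.* 10:395–415.

Bai F, Chen Q, Xu Y (2024) Prediction of vaccination coverage level in the heterogeneous mixing population. arXiv:2402.19190.

Bauch CT, Earn DJD (2004) Vaccination and the theory of games. *Proc. Natl. Acad. Sci. USA* 101:13391–13394.

Doncel J, Gast N, Gaujal B (2022) A mean field game analysis of SIR dynamics with vaccination. *Probab. Engrg. Inform. Sci.* 36:482–499.

Fan K (1952) Fixed-point and minimax theorems in locally convex topological linear spaces. *Proc. Natl. Acad. Sci. USA* 38:121–126.

Fine PEM, Clarkson JA (1986) Individual versus public priorities in the determination of optimal vaccination policies. *Am. J. Epidemiol.* 124:1012–1020.

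Francis PJ (1997) Dynamic epidemiology and the market for vaccinations. *J. Public Econ.* 63:383–406.

Francis PJ (2004) Optimal tax/subsidy combinations for the flu season. *J. Econ. Dyn. Control* 28:2037–2054.

Glicksberg IL (1952) A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3:170–174.

Kermack WO, McKendrick AG (1927) A contribution to the mathematical theory of epidemics. *Proc. R. Soc. Lond. A* 115:700–721.

Laguzet L, Turinici G (2015) Individual vaccination as Nash equilibrium in an SIR model with application to the 2009–2010 influenza A (H1N1) epidemic in France. *Bull. Math. Biol.* 77:1955–1984. arXiv:2410.03567.

Laguzet L, Turinici G, Yahiaoui G (2016) Equilibrium in an individual-societal SIR vaccination model in presence of discounting and finite vaccination capacity. In: *New Trends in Differential Equations, Control Theory and Optimization*, World Scientific. hal-01222450.

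Liu H, Dayanıklı G (2026) Modeling epidemic spread with strategic vaccination and socialization: a mean field game analysis. arXiv:2604.22946.

Ma CA (2024) Vaccination equilibrium: externality and efficiency. Working paper, Boston University.

Mas-Colell A (1984) On a theorem of Schmeidler. *J. Math. Econom.* 13:201–206.

Salvarani F, Turinici G (2018) Optimal individual strategies for influenza vaccines with imperfect efficacy and durability of protection. *Math. Biosci. Eng.* 15:629–652.
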